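# Continuous Stepsize Rules for the Split Common Fixed Point Problem Are No Better Than Predetermined Stepsizes in the Worst Case

Claude

*Autonomous unpublished manuscript*

We study the choice of stepsizes in Wang's method for the split common fixed point problem. We prove that a rule depending continuously on the problem, even one with complete knowledge of it, has no smaller worst-case error after $N$ steps than the best predetermined stepsizes. The worst case is taken over all dimensions, with the operator norm and the initial distance bounded. The result covers projections, proximal mappings, nonexpansive mappings, and demicontractive Lipschitz mappings with given constants. For proximal mappings, with the error measured by Moreau envelopes, a theorem of Jeong and Hong then gives a lower bound of order $N^{-\log_2(1+\sqrt2)}$ for every continuous rule. We construct a weakly convergent continuous rule whose best iterate attains this order. It uses the values of the envelopes, normalized to have minimum zero, but no operator norm. We also determine what discontinuous rules with complete knowledge can gain, and we treat the split equality problem.

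## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $U:H_1\to H_1$ and $T:H_2\to H_2$ have fixed point sets $F(U)$ and $F(T)$. The split common fixed point problem asks for a point $x$ with

$$x\in F(U),\qquad Ax\in F(T). \tag{P1}$$

For metric projections this is the split feasibility problem [1]. For the proximal mappings of convex functions $\varphi$ and $\psi$, it asks for a minimizer of $\varphi$ whose image minimizes $\psi$ [2]. The solution set $S$ is always assumed nonempty.

Censor and Segal [3] solved (P1) with stepsizes restricted by $\|A\|$. Much subsequent work removes this restriction by computing the stepsize from the iterates; see, for example, [2, 4]. Wang [5] introduced the method

$$x_{n+1}=x_n-\rho_nWx_n,\qquad W=(I-U)+A^*(I-T)A, \tag{1}$$

with

$$\rho_n=\frac{\|(I-U)x_n\|^2+\|(I-T)Ax_n\|^2}{\|Wx_n\|^2}. \tag{2}$$

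Wang and Xu [6] used instead

$$\rho_n=\frac{\tau_n}{\|Wx_n\|},\qquad \tau_n>0,\quad \sum\tau_n=\infty,\quad\sum\tau_n^2<\infty. \tag{3}$$

Cui, Ceng, and Wang [7] proved weak convergence under (3) for demicontractive Lipschitz mappings with the demiclosedness property. They also showed that this class is preserved by products. These results leave a basic question open: how fast can a self-adaptive stepsize make method (1), compared with stepsizes fixed in advance from a bound on $\|A\|$?

For proximal mappings, (1) is gradient descent on a smooth convex function. Put

$$s=1+\sqrt2,\qquad p=\log_2s=1.2715\ldots.$$

Altschuler and Parrilo [8] found predetermined stepsizes with error $O(N^{-p})$, the silver rate; see also [9, 10]. Following lower bounds of Ma and Chen [11] and Ye and Liu [12], among others, Jeong and Hong [13] proved that this order is optimal for predetermined stepsizes. Their hard function is chosen after the stepsizes, so the bound does not apply to (2), (3), or other rules that react to the problem. Indeed, recent preprints exceed the silver rate with adaptive stepsizes [14] and with random ones [15].

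In this paper, we show that such an improvement is impossible for a continuous rule. On every class that is admissible in the sense of Definition 6, continuous rules and predetermined stepsizes have exactly the same optimal worst-case error (Theorem 13). The main requirement is closure under weighted products, so the dimension is unrestricted. The rule may use arbitrary information about the problem, and its stepsizes may be unbounded or negative. We then show that choosing among $B$ continuous rules, with complete knowledge of the problem, is worth exactly as much as randomizing among $B$ predetermined schedules (Theorem 16).

For proximal mappings we construct a continuous rule that needs the envelope values, but neither $\|A\|$, the initial distance, nor the horizon. Its best iterate has error $O(N^{-p})$ (Theorem 20). Together with [13], this determines the optimal order among continuous rules for this class. It also shows that ignorance of $\|A\|$ costs them at most a constant factor.

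The closest comparison principle known to us is due to Drori and Taylor [16]. They used semidefinite duality to match an exact subspace search by a method with fixed coefficients. We instead apply Brouwer's theorem to the weights of a product problem. A similar division between continuity and fixed points on one side, and randomization and minimax on the other, occurs in forecasting [17]. Acceleration with unknown smoothness constants is studied in [18]. The purpose of our construction is to attain the exact order with a continuous rule.

## 2. Preliminaries

**Definition 1.** A mapping $U$ with $F(U)\ne\emptyset$ is *$k$-demicontractive*, where $k<1$, if
$$\|Ux-z\|^2\le\|x-z\|^2+k\|x-Ux\|^2\qquad(z\in F(U)).$$
It has the *demiclosedness property* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $x\in F(U)$.

For a proper lower semicontinuous convex function $\varphi$, its *Moreau envelope* is
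$$\operatorname{env}\varphi(x)=\min_y\left\{\varphi(y)+\tfrac12\|x-y\|^2\right\}.$$
The minimizer is denoted by $\operatorname{prox}_\varphi x$.

In the *proximal case* of (P1), we have $U=\operatorname{prox}_\varphi$ and $T=\operatorname{prox}_\psi$, normalized by $\min\varphi=\min\psi=0$. We then measure the error by

$$f(x)=\operatorname{env}\varphi(x)+\operatorname{env}\psi(Ax). \tag{4}$$

For other mappings we use

$$f(x)=\tfrac12\|(I-U)x\|^2+\tfrac12\|(I-T)Ax\|^2. \tag{5}$$

The two expressions agree for projections.

**Lemma 2** (see [19, Chapters 12 and 18]). *In the proximal case, $f$ is convex, $S=f^{-1}(0)$, and $\nabla f=W$ is Lipschitz with constant $L=1+\|A\|^2$. Moreover,*

$$f(x)-f(y)-\langle Wy,x-y\rangle\ge\frac{\|Wx-Wy\|^2}{2L},\qquad f(x)\ge\frac{\|Wx\|^2}{2L}. \tag{6}$$

*Every convex function with $1$-Lipschitz gradient and minimum zero is the envelope of a proper lower semicontinuous convex function with minimum zero.*

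**Lemma 3** (see [19, Chapter 5]). *If $\|y_k-z\|$ is nonincreasing for every $z\in S$, and all weak cluster points of $\{y_k\}$ lie in $S$, then $\{y_k\}$ converges weakly to a point of $S$.*

**Lemma 4** (Jeong and Hong [13]). *There is an absolute constant $c>0$ with the following property. For every $N\ge1$, $L>0$, and $\sigma\in\mathbb R^N$, there are a convex function $F$ on a Euclidean space with $L$-Lipschitz gradient, a minimizer $z$, and a point $x_0$ with $\|x_0-z\|\le1$, such that $x_{n+1}=x_n-\sigma_n\nabla F(x_n)$ satisfies*
$$\min_{0\le n\le N}F(x_n)-F(z)\ge cLN^{-p}.$$

Lemma 4 is used only for the lower bounds in Corollary 21 and Theorem 23.

To discuss worst cases, we translate a solution to the origin and scale the initial distance.

**Definition 5.** An *instance* is a tuple $P=(A,U,T,f,u)$, together with its spaces, such that $U0=0$, $T0=0$, $f\ge0=f(0)$, and $\|u\|\le1$. Run (1) from $x_0=u$ with real stepsizes $\sigma_0,\sigma_1,\ldots$, and put
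$$E_n(P,\sigma)=f(x_n),\qquad e_N(P,\sigma)=\min_{0\le n\le N}E_n(P,\sigma).$$

Let $P_j=(A_j,U_j,T_j,f_j,u_j)$ be instances and let $\mu_j>0$ have sum one. Their *weighted product* $\bigoplus_j\mu_jP_j$ is defined on the Hilbert direct sums by

$$
\begin{aligned}
u&=(\sqrt{\mu_j}\,u_j)_j,& Ax&=(A_jx^j)_j,\\
Ux&=\big(\sqrt{\mu_j}\,U_j(x^j/\sqrt{\mu_j})\big)_j,& Ty&=\big(\sqrt{\mu_j}\,T_j(y^j/\sqrt{\mu_j})\big)_j,\\
f(x)&=\sum_j\mu_jf_j(x^j/\sqrt{\mu_j}).
\end{aligned} \tag{7}
$$

For $a>0$, let $Q_N$ be the linear instance on $H_1=H_2=\mathbb R^{N+1}$ given by
$$U=I,\quad T=0,\quad A=a\operatorname{diag}\left(1,\tfrac12,\ldots,\tfrac1{N+1}\right),\quad f(x)=\tfrac12\|Ax\|^2,\quad u=\frac{(1,\ldots,1)}{\sqrt{N+1}}.$$

**Definition 6.** A class $\mathcal C$ of instances is *admissible* if the following conditions hold.

(i) There is a constant $\ell$ such that, for all members, $A,U,T$ are $\ell$-Lipschitz and
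$$|f(x)-f(y)|\le\ell(\|x\|+\|y\|)\|x-y\|.$$

(ii) The class is closed under finite weighted products.

(iii) For some $a>0$, it contains every $Q_N$.

By (i), countable weighted products of members are also well defined.

**Example 7.** Fix $a>0$ and require $\|A\|\le a$. The following classes are admissible and closed under countable products.

(i) The class $\mathcal P_a$ of proximal instances, with error (4).

(ii) Its subclass $\mathcal G_a$ with $\varphi=0$. By Lemma 2, its error functions are exactly the convex functions with $a^2$-Lipschitz gradient and minimum $f(0)=0$.

(iii) The instances with error (5) in which $U,T$ are both projections, or those in which both are nonexpansive.

(iv) The instances with error (5) in which $U,T$ are $k$-demicontractive and $M$-Lipschitz and have the demiclosedness property, for fixed $k\in[0,1)$ and $M\ge1$.

Indeed, the squared Lipschitz inequality and the demicontractive inequality are invariant under the scaling in (7), and they add over the factors. Demiclosedness is checked coordinatewise, as in [7, Lemma 13]. A product of proximal mappings is the proximal mapping of $\sum_j\mu_j\varphi_j(x^j/\sqrt{\mu_j})$, whose envelope is computed coordinatewise. Indicator functions give the assertion for projections. Finally, $I$ and $0$ are projections, so each class contains $Q_N$.

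The finite-dimensional members of any of these classes also form an admissible class.

**Definition 8.** Let $\mathcal C$ be admissible.

(i) We write $P^i\to P$ if the instances have the same spaces and the same $A$, their starting points converge in norm, and $U^i,T^i,f^i$ converge pointwise to $U,T,f$.

(ii) An instance is *$n$-regular* if $t\mapsto W(x-tWx)$ is injective for every $x$ reachable from $u$ in at most $n$ steps of (1) with real stepsizes. In particular, $Wx\ne0$ at such points.

(iii) A *rule* assigns to each $P\in\mathcal C$ a real sequence $\rho(P)$. It is *continuous* if, for each $n$, we have $\rho_n(P^i)\to\rho_n(P)$ whenever $P^i\to P$ and $P$ is $n$-regular.

A rule need not be computable from past iterates, and its dependence on $A$ is unrestricted. Regularity allows for the denominators that occur in the usual formulas.

**Remark 9.** Suppose that $\rho_n$ is computed from $A$ and the data $x_i,Ux_i,TAx_i,f(x_i)$, $i\le n$. Suppose also that the formula is nonzero and continuous in these data wherever all $Wx_i$ and all consecutive differences $Wx_i-Wx_{i-1}$ are nonzero. Then the rule is continuous, by induction on $n$ and Definition 6(i). This includes (2) and (3), with any positive $\tau_n$. In the proximal case it includes the rules of Polyak [20], Barzilai and Borwein [21], and Malitsky and Mishchenko [22].

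## 3. The Case for Continuous Stepsize Rules

Fix an admissible class $\mathcal C$. For $N,B\ge1$, define

$$V_{N,B}=\inf_{\sigma^1,\ldots,\sigma^B\in\mathbb R^N}\ \sup_{P\in\mathcal C}\ \min_{1\le b\le B}e_N(P,\sigma^b),\qquad V_N=V_{N,1}. \tag{8}$$

These numbers are at most $\ell$. The number $V_N$ is the optimal worst-case error of predetermined stepsizes, which may depend on $N$ and on all constants defining the class.

**Lemma 10.** *Let $P_\mu=\bigoplus_j\mu_jP_j$ be a finite or countable product of members of $\mathcal C$.*

(i) *For every $\sigma$ and $n$,*
$$E_n(P_\mu,\sigma)=\sum_j\mu_jE_n(P_j,\sigma). \tag{9}$$

(ii) *If one factor is $n$-regular, then so is $P_\mu$.*

(iii) *If strictly positive probability vectors $\mu^i$ converge coordinatewise to a strictly positive probability vector $\mu$, then $P_{\mu^i}\to P_\mu$.*

*Proof.* By (7),
$$Wx=\big(\sqrt{\mu_j}\,W_j(x^j/\sqrt{\mu_j})\big)_j.$$
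Thus the $j$th component of each iterate is $\sqrt{\mu_j}$ times the corresponding iterate of $P_j$. This proves (i) and (ii).

For (iii), Scheffé's lemma gives $\sum_j|\mu_j^i-\mu_j|\to0$. This sum bounds the squared distance between the starting points. For fixed $x$, each component of $U^ix$ converges and has norm at most $\ell\|x^j\|$. Dominated convergence gives $U^ix\to Ux$, and the same argument applies to $T$. The terms of $f^i(x)$ converge and are bounded by $\ell\|x^j\|^2$, so $f^i(x)\to f(x)$. □

The next lemma disposes of large stepsizes.

**Lemma 11.** *The instance $Q_N$ is $N$-regular, and $V_{N,B}>0$. Moreover, given $0<v<w$, there is $K>0$ with the following property. For $P\in\mathcal C$, set*
$$P'=(1-v/w)Q_N\oplus(v/w)P.$$
*If $\hat\sigma$ denotes the coordinatewise projection of $\sigma$ onto $[-K,K]^N$, then*
$$e_N(P,\hat\sigma)>w\quad\Longrightarrow\quad e_N(P',\sigma)>v. \tag{10}$$

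*Proof.* For $Q_N$, put $D=A^*A$. Its iterates are
$$x_n=q_n(D)u,\qquad q_n(t)=\prod_{i<n}(1-\sigma_it).$$
The matrix $D$ has $N+1$ distinct positive eigenvalues, and all coordinates of $u$ are nonzero. Hence $x_n\ne0$ for $n\le N$. It follows that $t\mapsto Dx_n-tD^2x_n$ is injective, which proves regularity.

For the same reason, $q\mapsto\frac12\|Aq(D)u\|^2$ is a positive definite quadratic form on polynomials of degree at most $N$. Since $q_n(0)=1$, the errors $E_n(Q_N,\sigma)$, $n\le N$, have a positive lower bound independent of $\sigma$. Thus $V_{N,B}>0$.

Suppose that $n\le N$ and
$$(1-v/w)E_n(Q_N,\sigma)\le v. \tag{11}$$
Then the coefficients of $q_n$ are bounded in terms of $N,a,v,w$. The numbers $\sigma_0,\ldots,\sigma_{n-1}$ are the roots of the monic polynomial $t^nq_n(1/t)$. They are therefore bounded by a constant $K$ depending only on $N,a,v,w$.

Now assume $e_N(P,\hat\sigma)>w$, and fix $n\le N$. If (11) fails, then $E_n(P',\sigma)>v$ by (9). If it holds, the first $n$ entries of $\sigma$ and $\hat\sigma$ agree, and
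$$E_n(P',\sigma)\ge(v/w)E_n(P,\hat\sigma)>v.$$
This proves (10). □

**Lemma 12.** *If $0<v<V_{N,B}$, then there are finitely many $N$-regular instances $P_1,\ldots,P_M\in\mathcal C$ such that*
$$\max_{1\le j\le M}\ \min_{1\le b\le B}e_N(P_j,\sigma^b)>v\qquad\text{for all }\sigma^1,\ldots,\sigma^B\in\mathbb R^N. \tag{12}$$

*Proof.* Choose $w\in(v,V_{N,B})$ and take $K$ from Lemma 11. The open sets
$$\left\{(\sigma^1,\ldots,\sigma^B):\min_be_N(P,\sigma^b)>w\right\},\qquad P\in\mathcal C,$$
cover $[-K,K]^{NB}$ by (8). Take a finite subcover and replace each corresponding $P$ by $P'$. These instances are $N$-regular by Lemmas 10 and 11, and (10) gives (12). □

**Theorem 13.** *Let $\mathcal C$ be admissible. For any continuous rules $\rho^1,\ldots,\rho^B$,*
$$\sup_{P\in\mathcal C}\ \min_{1\le b\le B}e_N(P,\rho^b(P))\ge V_{N,B}. \tag{13}$$
*In particular,*
$$\inf_{\rho\ \mathrm{continuous}}\ \sup_{P\in\mathcal C}e_N(P,\rho(P))=\inf_{\sigma\in\mathbb R^N}\ \sup_{P\in\mathcal C}e_N(P,\sigma). \tag{14}$$

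*Proof.* Fix $0<v<V_{N,B}$ and $0<\varepsilon<1$. Take $P_1,\ldots,P_M$ from Lemma 12, and let $\Delta$ be the probability simplex in $\mathbb R^M$. For $\lambda\in\Delta$, put
$$P(\lambda)=\bigoplus_{j=1}^M\left((1-\varepsilon)\lambda_j+\frac\varepsilon M\right)P_j.$$
By Lemma 10, these instances are $N$-regular and depend continuously on $\lambda$. Hence the first $N$ entries of each $\rho^b(P(\lambda))$ are continuous in $\lambda$. So are the functions
$$d_j(\lambda)=\min_be_N\big(P_j,\rho^b(P(\lambda))\big).$$
Here the stepsizes selected for the whole product are tested on its $j$th factor.

By (12), some $d_j(\lambda)$ exceeds $v$ for every $\lambda$. Therefore

$$\Phi_j(\lambda)=\frac{(d_j(\lambda)-v)_+}{\sum_i(d_i(\lambda)-v)_+} \tag{15}$$

defines a continuous mapping $\Phi:\Delta\to\Delta$. By Brouwer's theorem, it has a fixed point $\lambda$. At this point, $\lambda_j>0$ implies $d_j(\lambda)>v$. For every $b$ and $n\le N$, identity (9) now gives
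$$E_n\big(P(\lambda),\rho^b(P(\lambda))\big)\ge(1-\varepsilon)\sum_j\lambda_jd_j(\lambda)>(1-\varepsilon)v.$$
Letting $v\uparrow V_{N,B}$ and $\varepsilon\downarrow0$ proves (13). Constant rules are continuous, so (14) follows. □

The hard instance in this proof depends on $N$. A countable product gives one instance for all dyadic horizons.

**Theorem 14.** *Let $\mathcal C$ be admissible and closed under countable weighted products. Let $\rho$ be continuous, and let $\gamma_k>0$ satisfy $\sum_{k\ge0}\gamma_k=1$. Then some $P\in\mathcal C$ satisfies*
$$e_{2^k}(P,\rho(P))\ge\tfrac14\gamma_kV_{2^k}\qquad\text{for every }k\ge0.$$

*Proof.* Apply Lemma 12 with $N=2^k$, $B=1$, and $v_k=V_{2^k}/2$. Denote the resulting instances by $P_{k,j}$, $1\le j\le M_k$, and the corresponding simplex by $\Delta_k$. For $\lambda\in\prod_k\Delta_k$, put
$$P(\lambda)=\bigoplus_{k,j}\frac{\gamma_k}{2}\left(\lambda_{k,j}+\frac1{M_k}\right)P_{k,j}.$$
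This instance is $n$-regular for every $n$. By Lemma 10, it depends continuously on $\lambda$ in the metrizable product topology. Thus the functions
$$d_{k,j}(\lambda)=e_{2^k}\big(P_{k,j},\rho(P(\lambda))\big)$$
are continuous.

Using (15) in each simplex, with threshold $v_k$, we obtain a continuous self-map of the compact convex set $\prod_k\Delta_k$. The Schauder–Tychonoff theorem gives a fixed point. There, $\lambda_{k,j}>0$ implies $d_{k,j}(\lambda)>v_k$. Keeping only the factors with first index $k$ in (9) gives the lower bound $\gamma_kv_k/2$. □

**Remark 15.** The proofs treat each iterate separately. They therefore remain valid with $e_N$ replaced throughout by the last-iterate error $E_N$.

They also use the rule only on products containing $Q_N$. For proximal instances of this kind, $f$ is strictly convex and coercive on each of the first $N$ search lines. The unique zero of its directional derivative depends continuously on the data. Thus exact line search is covered as well.

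## 4. The Case for Discontinuous Stepsize Rules

We now identify the advantage that a rule with complete knowledge can obtain by switching between continuous branches.

**Theorem 16.** *Let $\mathcal C$ be admissible.*

(i) *The optimal worst-case error among rules that agree, on each instance, with one of $B$ continuous rules is $V_{N,B}$.*

(ii) *We have*
$$V_{N,B}=\inf_{(\sigma,\nu)}\ \sup_{P\in\mathcal C}\mathbb E\big[E_\nu(P,\sigma)\big].$$
*The infimum is over random pairs, with law independent of $P$, for which $\sigma\in\mathbb R^N$ takes at most $B$ values and $\nu\in\{0,\ldots,N\}$.*

(iii) *The optimal worst-case error among all rules is*
$$\sup_{P\in\mathcal C}\ \inf_{\sigma\in\mathbb R^N}e_N(P,\sigma)=\lim_{B\to\infty}V_{N,B}. \tag{16}$$

*Proof.* (i) The lower bound is (13). For the upper bound, take $B$ constant rules and select the best one on each instance.

(ii) Fix $\sigma^1,\ldots,\sigma^B$. The set
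$$Z=\left\{\big(E_n(P,\sigma^b)\big)_{b\le B,\,n\le N}:P\in\mathcal C\right\}$$
is bounded by Definition 6(i) and convex by (9). The finite-dimensional minimax theorem, applied to its closure, gives
$$\sup_{z\in Z}\min_{b,n}z_{b,n}=\min_\pi\sup_{z\in Z}\sum_{b,n}\pi_{b,n}z_{b,n},$$
where $\pi$ ranges over probability vectors. Taking the infimum over the schedules proves (ii).

(iii) An unrestricted rule can choose an almost optimal schedule separately for each instance, so the left side of (16) is its optimal error. The sequence $V_{N,B}$ is nonincreasing in $B$, and its limit $V$ is at least that left side.

Conversely, let $0<v<w<V$ and take $K$ from Lemma 11. By Definition 6(i) and induction in (1), the first $N$ iterates are bounded and Lipschitz as functions of $\sigma\in[-K,K]^N$, uniformly in $P$. The functions $e_N(P,\cdot)$ therefore have a common Lipschitz constant on this cube.

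Choose a finite net $\sigma^1,\ldots,\sigma^B$ so fine that passing to a nearest net point changes each of these functions by less than $(V-w)/2$. Since $V_{N,B}\ge V$, some $P$ satisfies
$$\min_be_N(P,\sigma^b)>(V+w)/2.$$
Then $e_N(P,\cdot)>w$ on the cube. By (10), $e_N(P',\cdot)>v$ on all of $\mathbb R^N$. Let $v\uparrow V$. □

**Corollary 17.** *On an admissible class, a rule that selects among $B$ continuous rules has worst-case error at least $V_N/B$.*

*Proof.* Given $\sigma^1,\ldots,\sigma^B$ and $\varepsilon>0$, choose $P_b$ with $e_N(P_b,\sigma^b)>V_N-\varepsilon$. By (9), their product with equal weights has error greater than $(V_N-\varepsilon)/B$ under every $\sigma^b$. Hence $V_{N,B}\ge V_N/B$, and Theorem 16(i) applies. □

## 5. A New Method for Proximal Mappings

In this section, (P1) is any consistent proximal problem, $x_0$ is arbitrary, and $f$ is given by (4). Write
$$L=1+\|A\|^2,\qquad R=\operatorname{dist}(x_0,S),\qquad f_n=f(x_n),\qquad g_n=Wx_n.$$
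If $g_n=0$, then $x_n\in S$ and all later stepsizes are set to zero. For $m\le n$, put
$$t(m,n)=\sum_{i=m}^{n-1}\rho_i,\qquad C(m,n)=\sum_{i=m}^{n-1}\big(2\rho_if_i-\rho_i^2\|g_i\|^2\big).$$
For nonnegative stepsizes, expanding (1) and using convexity gives

$$\|x_n-y\|^2+C(m,n)\le\|x_m-y\|^2+2t(m,n)f(y)\qquad(y\in H_1). \tag{17}$$

Define finite sequences by
$$h^{(0)}=(1),\qquad h^{(k+1)}=\big(h^{(k)},\,s^{k-1},\,h^{(k)}\big).$$
This is a variant of the silver schedule [8]. Since $s^2=2s+1$, the sequence $h^{(k)}$ has sum $s^k$. Its length is $2^{k+1}-1$.

Let $n_k=2^{k+1}-k-2$. *Epoch $k$* consists of the steps $n_k\le n<n_{k+1}$, and $h_n$ denotes the corresponding entry of $h^{(k)}$. Start with $\eta_0=2f_0/\|g_0\|^2$. In epoch $k$, use

$$\rho_n=\min\left\{\eta_kh_n,\ \frac{f_n+\sqrt{f_n^2+C(n_k,n)\|g_n\|^2}}{\|g_n\|^2}\right\}. \tag{18}$$

After the epoch, set

$$
\begin{aligned}
\eta_{k+1}&=\min\left\{\eta_k,\ \frac1s\min_{n_k\le n<n_{k+1}}\theta_n\right\},\\
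\theta_n&=\min\left\{\frac{2f_n}{\|g_n\|^2},\ \frac{2\big(f_n-f_{n+1}-\rho_n\langle g_{n+1},g_n\rangle\big)}{\|g_{n+1}-g_n\|^2}\right\}.
\end{aligned} \tag{19}
$$

The last quotient is read as $+\infty$ when its denominator vanishes.

The second entry in (18) is the largest stepsize for which $C(n_k,n+1)\ge0$. By induction, the square root is defined and

$$C(n_k,n)\ge0\qquad(n_k\le n\le n_{k+1}). \tag{20}$$

For projections, that entry reduces to Wang's stepsize (2) when $C(n_k,n)=0$. Each step needs one evaluation of $W$ and one of $f$.

Put $G(m,n)=C(m,n)-2t(m,n)f_n$. Call the segment from $m$ to $n$ *certified* if
$$G(m,n)\ge t(m,n)^2\|g_n\|^2.$$
The following lemma is a form of the composition argument in [8–10]. It uses convexity alone.

**Lemma 18.** *Suppose two certified segments, each with total stepsize $t>0$, are separated by one step of size $t/s$. Then their union with that step is certified and has total stepsize $st$.*

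*Proof.* Let the segments run from $m$ to $j$ and from $j+1$ to $n$. Write
$$h=t/s,\quad D=f_j-f_n,\quad d=x_{j+1}-x_n,\quad G_1=G(m,j),\quad G_2=G(j+1,n).$$
The definition of $G$ gives

$$G(m,n)=G_1+G_2-h^2\|g_j\|^2+2(t+h)D. \tag{21}$$

Apply (17) to the second segment, first with $y=x_n$ and then with $y=x_j$. We obtain
$$G_2\le\|d\|^2,\qquad \|d\|^2+2h\langle g_j,d\rangle+G_2\le2tD.$$
Hence $tD\ge G_2+h\langle g_j,d\rangle$. Convexity also gives $D\le\langle g_j,d\rangle+h\|g_j\|^2$. Consequently,
$$(t-h)D\ge G_2-h^2\|g_j\|^2.$$
Since $1+2(t+h)/(t-h)=s^2$, identity (21) yields
$$G(m,n)\ge G_1+s^2\big(G_2-h^2\|g_j\|^2\big)\ge s^2t^2\|g_n\|^2.$$
Finally, $2t+h=st$. □

Call epoch $k$ *good* if $\eta_k\le\theta_n$ for all its steps, and *bad* otherwise.

**Lemma 19.** *If epoch $k$ is good, then*
$$C(n_k,n_{k+1})\ge2\eta_ks^kf_{n_{k+1}}. \tag{22}$$

*Proof.* We show by induction on $j$ that each copy of $h^{(j)}$ in the recursive construction of $h^{(k)}$ produces a certified segment with total stepsize $\eta_ks^j$.

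For $j=0$, the second entry in (18) is at least $2f_n/\|g_n\|^2\ge\eta_k$. Thus $\rho_n=\eta_k\le\theta_n$. By (19), or by convexity if $g_{n+1}=g_n$,
$$f_n-f_{n+1}\ge\rho_n\langle g_{n+1},g_n\rangle+\frac{\rho_n}2\|g_{n+1}-g_n\|^2=\frac{\rho_n}2\big(\|g_n\|^2+\|g_{n+1}\|^2\big).$$
This says that the step is certified.

Now consider a copy of $h^{(j+1)}$. By induction, its first half is a certified segment from some $m$ to some $i$, with total stepsize $t=\eta_ks^j$. By (20),
$$C(n_k,i)\ge C(m,i)\ge G(m,i)\ge t^2\|g_i\|^2.$$
The second entry in (18) at step $i$ is therefore at least $t$, so $\rho_i=t/s$. The second half is certified by induction, and Lemma 18 completes the induction.

Taking $j=k$ gives $G(n_k,n_{k+1})\ge0$ and $t(n_k,n_{k+1})=\eta_ks^k$, which prove (22). □

**Theorem 20.** *Rule (18)-(19) is continuous on every $\mathcal P_a$. For every consistent proximal problem, its iterates converge weakly to a solution and satisfy*
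$$\min_{0\le n\le N}f(x_n)\le29\,(1+\|A\|^2)R^2N^{-p}\qquad(N\ge1), \tag{23}$$
$$\sum_{k=0}^\infty2^{pk}\min_{0\le n\le2^k}f(x_n)<\infty. \tag{24}$$

*Proof.* By (6), $\eta_0\ge1/L$ and $\theta_n\ge1/L$. Hence

$$\eta_k\ge\frac1{sL},\qquad \eta_{k+1}\le\frac{\eta_k}s\quad\text{if epoch }k\text{ is bad}. \tag{25}$$

All stepsizes before termination are positive, so continuity follows from Remark 9. By (17) and (20), the distances $\|x_{n_k}-z\|$ are nonincreasing for each $z\in S$, and the sum over completed epochs satisfies

$$\sum_kC(n_k,n_{k+1})\le R^2. \tag{26}$$

To prove (23), we may assume that none of $x_0,\ldots,x_N$ is a solution. Let $m\ge0$ be maximal with $n_{m+1}\le N$.

Suppose some epoch among $0,\ldots,m$ is good, and let $k$ be the last one. By (25),
$$\eta_k\ge\eta_{k+1}\ge s^{m-k}\eta_{m+1}\ge s^{m-k-1}/L.$$
Then (22) and (26) give
$$f_{n_{k+1}}\le\frac{R^2}{2\eta_ks^k}\le2LR^2s^{-m}.$$

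If all these epochs are bad, then $\eta_0\ge s^m/L$. Convexity gives $f_0\le R\|g_0\|$, so the definition of $\eta_0$ implies
$$f_0\le2R^2/\eta_0\le2LR^2s^{-m}.$$
In both cases, (23) follows from $N<n_{m+2}<2^{m+3}$ and $2s^3<29$.

The remaining assertions are immediate if the method terminates. Otherwise, (25) shows that only finitely many epochs are bad. Thus (22), (25), and (26) imply

$$\sum_ks^kf_{n_k}<\infty. \tag{27}$$

Since $n_k\le2^{k+1}$, this proves (24). The function $f$ is weakly lower semicontinuous, so every weak cluster point of $\{x_{n_k}\}$ belongs to $S$. By Lemma 3, this subsequence converges weakly to a solution.

Finally, use (17) with $m=n_k$ and $y=x_{n_k}$. For $n_k\le n\le n_{k+1}$, relations (18), (20), and (27) give
$$\|x_n-x_{n_k}\|^2\le2\eta_0s^kf_{n_k}\longrightarrow0.$$
The whole sequence therefore has the same weak limit. □

**Corollary 21.** *Let $c$ be the constant in Lemma 4.*

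(i) *For every $a>0$ and $N\ge1$,*
$$\frac c2(1+a^2)N^{-p}\le\inf_{\rho\ \mathrm{continuous}}\ \sup_{P\in\mathcal P_a}e_N(P,\rho(P))\le29(1+a^2)N^{-p}.$$
*The upper bound is achieved by one rule that uses neither $a$ nor $N$.*

(ii) *For every continuous rule on $\mathcal P_a$ and all $\gamma_k>0$ with sum one, some $P\in\mathcal P_a$ satisfies*
$$2^{pk}e_{2^k}(P,\rho(P))\ge\frac c8(1+a^2)\gamma_k\qquad(k\ge0).$$

(iii) *Consider gradient descent on convex functions with $L$-Lipschitz gradient, over all finite dimensions and with initial distance at most one. Every rule that selects among $B$ continuous rules has worst-case best-iterate objective gap at least $cLN^{-p}/B$.*

*Proof.* Translate and normalize a function from Lemma 4 so that its minimum is $F(0)=0$. If its gradient is $1$-Lipschitz, Lemma 2 realizes it in $\mathcal P_a$ with $A=0$ and $\operatorname{env}\varphi=F$. If its gradient is $a^2$-Lipschitz, realize it with $\varphi=0$, $A=aI$, and $\operatorname{env}\psi(y)=F(y/a)$. Thus, on $\mathcal P_a$,
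$$V_N\ge c\max\{1,a^2\}N^{-p}.$$
Theorems 13 and 20 give (i), and Theorem 14 gives (ii). For (iii), apply Lemma 4 and Corollary 17 to the finite-dimensional members of $\mathcal G_{\sqrt L}$. □

**Remark 22.** Part (ii) shows that the summability in (24) is also sharp. By (iii), a deterministic rule with a dimension-free guarantee $O(N^{-p-\delta})$, $\delta>0$, must be discontinuous. If it selects among continuous rules, it needs $\Omega(N^\delta)$ of them.

## 6. An Application to the Split Equality Problem

Let $A_1:H_1\to H_3$ and $A_2:H_2\to H_3$ be bounded and linear, and let $U_i=\operatorname{prox}_{\varphi_i}$ with $\min\varphi_i=0$. The split equality problem is

$$x\in F(U_1),\qquad y\in F(U_2),\qquad A_1x=A_2y. \tag{P2}$$

As in [7], regard it as (P1) on $H_1\times H_2$, with
$$U(x,y)=(U_1x,U_2y),\qquad A(x,y)=A_1x-A_2y,\qquad T=0.$$
Its error function is
$$f(x,y)=\operatorname{env}\varphi_1(x)+\operatorname{env}\varphi_2(y)+\tfrac12\|A_1x-A_2y\|^2,$$
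and (1) becomes

$$
\begin{aligned}
x_{n+1}&=x_n-\rho_n\big[(I-U_1)x_n+A_1^*(A_1x_n-A_2y_n)\big],\\
y_{n+1}&=y_n-\rho_n\big[(I-U_2)y_n-A_2^*(A_1x_n-A_2y_n)\big].
\end{aligned} \tag{28}
$$

**Theorem 23.** *Suppose (P2) is consistent, and let $R$ be the distance from $(x_0,y_0)$ to its solution set. With rule (18)-(19), the sequence (28) converges weakly to a solution, and for $N\ge1$,*
$$\min_{0\le n\le N}f(x_n,y_n)\le29\big(1+\|A_1\|^2+\|A_2\|^2\big)R^2N^{-p}.$$
*For any fixed $a>0$, every continuous rule has worst-case error at least $cN^{-p}$ over such problems with $\|A\|\le a$ and $R\le1$.*

*Proof.* The mapping $U$ is the proximal mapping of $\varphi_1(x)+\varphi_2(y)$, and $T$ is the projection onto $\{0\}$. Also, $\|A\|^2\le\|A_1\|^2+\|A_2\|^2$. The first assertions follow from Theorem 20.

The instances of (P2) with $\|A\|\le a$ are closed under weighted products, after regrouping the two variables. Taking the second space to be $\{0\}$ shows that they include every $Q_N$, so they form an admissible class. Taking also $A=0$, they include the functions of Lemma 4 with $L=1$. Hence $V_N\ge cN^{-p}$, and Theorem 13 applies. □

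## 7. Conclusions

On admissible classes of split problems, continuous adaptation of the stepsize in (1) cannot improve the optimal worst-case error of predetermined stepsizes. For proximal mappings, this result and the theorem of Jeong and Hong identify the optimal order as $N^{-p}$. A continuous rule using envelope values attains it without an operator norm.

These are worst-case statements over unrestricted dimensions, and they do not exclude gains on particular problems. Discrete backtracking rules are generally discontinuous and are covered only by Section 4. For projections alone, equality (14) and upper bound (23) hold, but we have not determined the optimal exponent. Nor have we determined the best rate within the special family (3).
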